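\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gain}{\mathrm{Gain}}
\newcommand{\rx}{\rho_{\mathrm{xor}}}
\newcommand{\rmux}{\rho_{\mathrm{mux}}}
\newcommand{\rmaj}{\rho_{\mathrm{maj}}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{Data Curation from Highly Fanatic Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A curator collects private bits from agents who want to guess a Boolean function of those bits, and she can pay them only with information. If the agents are fanatic about privacy, no protocol makes them truthful. How much can she still learn in the best equilibrium? For which social function does she learn the most? We answer both questions exactly for independent uniform bits and a common differential-privacy price that is convex, quadratic near zero, and sufficiently high. The optimal function is a two-bit XOR in general and a multiplexer if the curator is helpless. If her own bit is irrelevant, it is majority over a population that tends to infinity. The last result assumes nothing about influences: the agents' incentives replace that assumption.
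\end{abstract}

\section{Introduction}

A service asks its users to install an add-on that reports one private bit, with as much noise as each user chooses. In return it helps them predict an event that depends on everybody's bits. Shahmoon, Smorodinsky and Tennenholtz \cite{SST} introduced this game and found two obstacles to full disclosure. An agent may be \emph{fanatic}: truthfulness costs her more than any reply is worth. The curator (or \emph{center}) may be \emph{helpless}: her own bit, taken alone, tempts nobody. A fanatic agent rules out a truthful equilibrium, and a helpless center cannot rule out a silent one.

Fanatic agents will still trade noisy reports for information. The noise then determines itself, because an agent discloses only as much as the other agents' reports are worth to her. How much is learned in the end depends on the social function. We ask which function is best.

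If a common noise level were imposed from outside, nothing would be easier to predict than a single agent's bit. In the game this choice is useless, since that agent already knows the answer. An agent whose bit says a lot about the outcome has little need for the others. Hence the reports that the center wants most are the hardest to buy.

We resolve this trade-off for identical agents whose privacy price is a large multiple $\lambda$ of a convex, locally quadratic function of their differential-privacy exposure (Theorem \ref{thm:main}). The center's \emph{gain} is twice the increase in her probability of guessing correctly. For the exactly quadratic price and all $\lambda\ge\lambda_0$, its supremum over population sizes, social functions, protocols and equilibria is as follows.
\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}l}
\hline
Center & Optimal function & Gain\\
\hline
arbitrary & XOR of her bit and one other & $1/\sqrt\lambda$\\
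helpless & her bit selects one of two others & $1/(2\lambda)$\\
irrelevant bit & majority, $N\to\infty$ & $\frac2\pi\arcsin\rho\sim 4/(\pi^2\lambda)$\\
\hline
\end{tabular}
\end{center}
Here $\rho>0$ solves $\lambda\rho^2=\frac2\pi\arcsin\rho$. The first row is easy, and the other two are our main results. We do not compute $\lambda_0$, but some such threshold is necessary (Example \ref{ex}). For the mutual-information price we show that the third row remains correct to first order among balanced functions (Theorem \ref{thm:mi}).

\section*{Related Work}

The model and both obstacles come from \cite{SST}, which studies exact computation. Pricing privacy by its differential-privacy level goes back to Ghosh and Roth \cite{GR}. Agents who contribute data in exchange for accuracy appear in \cite{CGL,KGJ} and recently in \cite{BDSZZ,HPY}. These works take the estimation task as given, whereas we optimize over it.

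Kairouz, Oh and Viswanath \cite{KOV} show that, for given privacy levels, randomized response is optimal for computing any function of the parties' bits. We use their simulation argument in Lemma \ref{lem:feas}. In our problem the privacy levels are determined in equilibrium.

With fixed noise, single bits are natural extremal functions; see \cite{CK} and the recent preprint \cite{KT}. The Majority is Stablest theorem \cite{KKMO,MOO} excludes them by assuming small influences, and Mossel \cite{Mos} weakens this assumption to small low-degree Fourier coefficients. Eldan, Mikulincer and Raghavendra \cite{EMR} make the error a small power of the largest influence, and robust versions appear in \cite{MN,BGHKLMM}. These results do not yield ours. Incentives do not exclude all influential agents, and the loss caused by incentives can be much smaller than those error terms. We therefore prove the comparison we need directly. Our first-order estimate builds on the argument for the ``$2/\pi$ theorem'' of \cite{KKMO}, and the generator comparison in Appendix B is a standard device of Stein's method.

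\section{The Model}

We use the game of \cite{SST} and write bits as $\pm1$. The center and $N$ agents hold independent uniform bits $x_0,x_1,\dots,x_N$. The social function is $g:\{\pm1\}^{N+1}\to\{\pm1\}$.
\begin{enumerate}
\item The center commits to a protocol.
\item Each agent $i$ commits to an add-on $s_i$, which is a random map from $x_i$ to a binary message $m_i$.
\item Bits and messages are drawn. Each agent gets a private, possibly random, reply that depends on the add-ons, the messages and $x_0$.
\item Each agent guesses $g$ from the add-ons, her bit, her message and her reply. She earns $2$ if she is right, and she pays $price(s_i)$ in any case.
\end{enumerate}

The \emph{exposure} $r(s_i)$ is the largest value of $|\E[x_i\mid m_i]|$. It equals $\tanh(\varepsilon/2)$, where $\varepsilon$ is the differential-privacy level of $s_i$. Until Section \ref{sec:mi} we assume
\[
price(s_i)=\lambda P(r(s_i)),
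\]
where $P:[0,1]\to\mathbb R_+$ is continuous and convex, and $P(r)/r^2\to1$ as $r\to0$. In particular $P$ is strictly increasing.\footnote{This price meets the assumptions of \cite{SST}, except that it is discontinuous at the two add-ons that send a constant message. The price in Section \ref{sec:mi} is continuous everywhere.} Information raises an agent's expected earnings by at most $1$, so all agents are fanatic once $\lambda P(1)>1$.

The center is helpless if no agent would leave the silent profile in exchange for $x_0$. Prices can be arbitrarily small, so this means that
\begin{equation}\label{eq:helpless}
\E\big|\E[g\mid x_0,x_i]\big|=\E\big|\E[g\mid x_i]\big|\qquad(1\le i\le N).
\end{equation}
This holds, in particular, if $g$ does not depend on $x_0$.

\begin{definition}
The center's \emph{gain} is $\E|\E[g\mid x_0,s,m]|-\E|\E[g\mid x_0]|$. We write $\Gain_\lambda(g)$ for its supremum over all protocols and all their pure or mixed Nash equilibria.
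\end{definition}

\subsection{A Preliminary Result}

For $r\in[0,1]^N$, let $y_i$ be \emph{randomized response} with exposure $r_i$. That is, independently for each $i$, $y_i=x_i$ with probability $(1+r_i)/2$ and $y_i=-x_i$ otherwise. Call $r$ \emph{feasible} if
\begin{equation}\label{eq:feas}
\lambda P(r_i)\le \E\big|\E[g\mid x_0,x_i,y]\big|-\E\big|\E[g\mid x_i]\big|\qquad(1\le i\le N).
\end{equation}

\begin{lemma}\label{lem:feas}
$\Gain_\lambda(g)$ is the maximum of $\E|\E[g\mid x_0,y]|-\E|\E[g\mid x_0]|$ over feasible $r$.
\end{lemma}

\begin{proof}
The maximum exists by continuity. Given a feasible $r$, let the center send $(x_0,m)$ to agent $i$ if she chooses randomized response with exposure $r_i$, and fair coins otherwise. By \eqref{eq:feas}, compliance is an equilibrium.

Conversely, take an equilibrium and let $r_i$ be the essential supremum of $r(s_i)$. Suppose an add-on of exposure at most $r_i$ sends message $m$ with probability $p(m)$ and posterior mean $u(m)$. It can be simulated from $y_i$ by sending $m$ with probability $p(m)(1+y_iu(m)/r_i)$, or $p(m)$ if $r_i=0$. So the center's information can be simulated from $(x_0,y)$, and agent $i$'s from $(x_0,x_i,y)$. This bounds the gain as claimed, and it bounds agent $i$'s earnings by $1+\E|\E[g\mid x_0,x_i,y]|$. Silence gives her at least $1+\E|\E[g\mid x_i]|$. Hence almost every add-on she uses costs at most the right side of \eqref{eq:feas}, and $r$ is feasible.\done
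\end{proof}

\section{The Value of the Other Agents' Reports}

We use standard Fourier notation \cite{OD}. Let $f:\{\pm1\}^N\to[-1,1]$, with mean $\mu$ and degree-one coefficients $a_i=\hat f(i)$. Let $f^{i\to\pm}$ be its restrictions to $x_i=\pm1$, and $\partial_if=(f^{i\to+}-f^{i\to-})/2$. The operator $T_r$ multiplies $\hat f(S)$ by $r^S=\prod_{i\in S}r_i$, so $\E[f\mid y]=T_rf(y)$. A scalar subscript means that all $r_i$ are equal. Put $R=\max_ir_i$, $X=T_r(f-\mu)$ and
\begin{gather*}
A(f)=\|T_rf\|_1-|\mu|,\qquad B(f)=\|X\|_1,\qquad \sigma(f)=\|X\|_2,\\
W_i(f)=\tfrac12\big(A(f^{i\to+})+A(f^{i\to-})\big),\qquad d_i=\sigma(\partial_if).
\end{gather*}
The reports are worth $A(f)$ to an outsider and $W_i(f)$ to agent $i$. Parseval's identity and $\|T_rf\|_1\le(\mu^2+\sigma(f)^2)^{1/2}$ give
\begin{equation}\label{eq:basic}
A(f)\le B(f)\le\sigma(f)\le R,\qquad 2|\mu|\,A(f)\le\sigma(f)^2 .
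\end{equation}
Also $T_rf^{i\to\pm}=\mu\pm a_i+\E_iX\pm T_r(\partial_if-a_i)$, where $\E_i$ averages over coordinate $i$. By the triangle and Jensen inequalities,
\begin{equation}\label{eq:own}
W_i(f)\le d_i+\frac12\sum_{\pm}\big(\E|X+\mu\pm a_i|-|\mu\pm a_i|\big).
\end{equation}

The \emph{branches} $g_+,g_-$ are the restrictions of $g$ to $x_0=\pm1$. The gain at $r$ is $\frac12(A(g_+)+A(g_-))$. For a helpless center, \eqref{eq:helpless} turns feasibility into
\begin{equation}\label{eq:ir}
\lambda P(r_i)\le\tfrac12\big(W_i(g_+)+W_i(g_-)\big).
\end{equation}

Our proofs examine sequences of counterexamples. Consider any sequence of tuples $(\lambda,N,g,r)$ with $\lambda\to\infty$, a helpless center and feasible $r$. All $o(1)$ terms are uniform over agents. Put $z_i=\lambda r_i$. By \eqref{eq:basic} and \eqref{eq:ir} we have $\lambda P(R)\le R$, and therefore
\begin{equation}\label{eq:z}
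z_i\le1+o(1),\qquad z_i^2\le\tfrac\lambda2\big(W_i(g_+)+W_i(g_-)\big)+o(1).
\end{equation}

Let $J_i(f)=\sum_{j\ne i}\hat f(\{i,j\})^2$. For a branch $f$, call agent $i$ \emph{heavy} if $|a_i|>\lambda^{-1/2}$. Call her \emph{regular} if she is not heavy and both $J_i(g_+)$ and $J_i(g_-)$ are at most $\lambda^{-1/2}$. Denote these two sets by $H$ and $K$. Since $\sum_iJ_i\le2$ in each branch, at most $4\lambda^{1/2}$ agents remain, and
\begin{equation}\label{eq:rest}
\sum_{i\notin H\cup K}a_i^2\le4\lambda^{-1/2}.
\end{equation}
Pass to a subsequence on which $\lambda A(f)$ converges and the following limits exist for both branches (an empty maximum is $0$):
\begin{gather*}
h=\lim\sum_Ha_i^2,\quad k=\lim\frac\pi2\sum_Ka_i^2,\quad \eta=\lim\max_Hz_i^2,\quad \bar z=\lim\lambda R,\\
b=\lim\Big(\sum_Ha_i^2z_i^2+\frac2\pi\sum_Ka_i^2z_i^2\Big)^{1/2}.
\end{gather*}
Subscripts $\pm$ indicate the branch, and $\bar b=(b_++b_-)/2$. Note that $b\le\bar z\le1$.

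\begin{lemma}[Value Lemma]\label{lem:value}
For each branch $f$:
\begin{enumerate}
\item[(i)] $h+k\le1$ and $\lambda B(f)\le b+o(1)$.
\item[(ii)] $b^2\le h\eta+\frac4{\pi^2}k\bar b$.
\item[(iii)] If $i\notin H$ then $\lambda W_i(f)\le V+o(1)$, where $V=(b^2+(1-h-k)\bar z^2)^{1/2}$.
\item[(iv)] If $\lim\lambda A(f)>0$ and $i\in H$ then $\lambda W_i(f)=o(1)$.
\end{enumerate}
\end{lemma}

\paragraph*{\underline{Intuition}:}\mbox{}\\
A branch has one unit of Fourier weight to spend. Weight on heavy agents predicts well, but those agents gain nothing from that branch. Weight on regular agents suffers the Gaussian factor $2/\pi$. The remaining weight can make reports valuable to an agent in combination with her own bit, but to first order it tells the center nothing. The proof is in Appendix A.

\section{The Optimal Social Functions}

Let $\rx$, $\rmux$ and $\rmaj$ be the largest $r\in[0,1]$ such that, respectively,
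\[
\lambda P(r)\le1,\qquad \lambda P(r)\le\frac r2,\qquad \lambda P(r)\le\frac2\pi\arcsin r .
\]
When $\lambda P(1)>1$, each of them satisfies its constraint with equality. As $\lambda\to\infty$ we have $\sqrt\lambda\,\rx\to1$, $\lambda\rmux\to1/2$ and $\lambda\rmaj\to2/\pi$.

\begin{theorem}[Optimality]\label{thm:main}
There is $\lambda_0$, depending only on $P$, such that the following hold for all $\lambda\ge\lambda_0$, all $N$ and all $g$.
\begin{enumerate}
\item[(a)] $\Gain_\lambda(g)\le\rx$, with equality for $g=x_0x_1$.
\item[(b)] If the center is helpless then $\Gain_\lambda(g)\le\rmux$. Equality holds for the multiplexer $g_+=x_1$, $g_-=x_2$, whose center is helpless.
\item[(c)] If $g$ does not depend on $x_0$ then $\Gain_\lambda(g)<\frac2\pi\arcsin\rmaj$. For the majority of $x_1,\dots,x_N$, $\Gain_\lambda$ tends to this bound as odd $N\to\infty$.
\end{enumerate}
\end{theorem}

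Part (a) is immediate. The gain is at most $R$ by \eqref{eq:basic}, and $\lambda P(R)\le1$ by \eqref{eq:feas}. For $g=x_0x_1$, the exposure $r_1=\rx$ is feasible and has gain $r_1$.

\begin{example}\label{ex}
Fanaticism alone does not suffice for (b) or (c). Let $P(r)=r^2$, $\lambda=3/2$ and $g=x_1x_2$. Then $r_1=r_2=2/3$ is feasible and has gain $4/9$, while both bounds are at most $1/3$.
\end{example}

\subsection{A Helpless Center}

\paragraph*{\underline{Intuition}:}\mbox{}\\
In the multiplexer each agent decides the outcome half of the time and needs the other agent in the other half. We first show that any counterexample is close to a multiplexer. We then show that a small change to a branch lowers the total value of that branch to the two agents.

\begin{proof}[of Theorem \ref{thm:main}(b)]
For the multiplexer, both sides of \eqref{eq:helpless} equal $1/2$ for $i=1,2$. Feasibility reads $\lambda P(r_1)\le r_2/2$ and $\lambda P(r_2)\le r_1/2$, and the gain is $(r_1+r_2)/2$. So $\rmux$ is attained.

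Suppose the upper bound fails along a sequence with $\lambda\to\infty$. The limits of $\lambda A(g_\pm)$ then sum to at least $1$, so $\bar b\ge1/2$.

\emph{Step 1: both branches contribute.} If $\lambda A(g_+)\to0$, then $\lim\lambda A(g_-)\ge1$ and $b_-\ge1$. But Lemma \ref{lem:value}(iv), \eqref{eq:z} and $W_i(g_+)\le R$ give $\eta_-\le1/2$. Then (i) and (ii) give $b_-^2\le1/2$, a contradiction. By symmetry, (iv) applies to both branches.

Name the branches so that $u:=V_-\le v:=V_+$. By (iii), (iv) and \eqref{eq:z},
\[
\bar z^2\le(u+v)/2,\qquad \eta_+\le u/2,\qquad\eta_-\le v/2 .
\]
We claim that $\frac4{\pi^2}\bar b<u/2$. Otherwise $b_-\le u\le\frac8{\pi^2}\bar b<\bar b$, and (ii) gives $b_+^2\le\frac4{\pi^2}\bar b<\bar b^2$. This is impossible, as $\bar b$ is their average. With $q=h+k$ we conclude that
\begin{equation}\label{eq:q}
b_+^2\le q_+u/2,\qquad b_-^2\le q_-v/2,
\end{equation}
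and each inequality is strict unless the corresponding $k$ is zero.

\emph{Step 2: the limit is a multiplexer.} We have $v^2\le b_+^2+(1-q_+)(u+v)/2$, and likewise for $u$. Eliminating $q_\pm$ by \eqref{eq:q} gives
\[
b_+^2\le G(u,v),\quad b_-^2\le G(v,u),\quad\text{where } G(u,v)=\frac u2+\frac{u^2}{2v}-uv .
\]
The function $G$ strictly decreases in its second argument. Recall also that $b_-\le u$.

Suppose $u>1/2$, and put $t=\min(v,2u^2)\ge u$. Since $G(2u^2,u)=u^2$,
\[
b_+^2+b_-^2\le G(u,t)+G(t,u)=\frac12-(2u-1)\Big(t-\frac12\Big)+\frac{(u+t)(t-u)^2}{2ut}.
\]
The last term is at most $(t-u)^2/u\le(2u-1)(t-u)$. So the sum is at most $\frac12-2(u-\frac12)^2$, which contradicts $b_+^2+b_-^2\ge2\bar b^2\ge\frac12$.

Hence $u\le1/2$, and $\frac12\le b_+^2+b_-^2\le G(u,v)+u^2\le G(u,u)+u^2=u$. This forces $u=v=b_+=b_-=1/2$. By \eqref{eq:q}, $k_\pm=0$ and $h_\pm=1$.

A Boolean function with degree-one weight $1-\epsilon$ is $O(\epsilon)$-close to some $\pm x_i$ \cite{FKN}. So each branch is $o(1)$-close to a signed bit, and $b_\pm=1/2$ shows that its owner has $z_i\to1/2$. The two owners are different, because an agent who is heavy in both branches has $z_i\to0$. Negating a branch changes neither $A$ nor $W_i$. We may thus assume that $g_+$ is close to $x_1$ and $g_-$ to $x_2$. Eventually $R\le3\min(r_1,r_2)$.

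\emph{Step 3: small changes do not help.} Let $F$ be Boolean with $\epsilon=\|F-x_1\|_1=o(1)$, so that $\hat F(1)=1-\epsilon$. Apply the hypercontractive inequality $\|T_{1/\sqrt2}D\|_2\le\|D\|_{3/2}$ \cite{OD} to $D=F-x_1$. It gives
\[
\sigma(F)^2\le r_1^2(1-\epsilon)^2+2R^2\|D\|_{3/2}^2\le r_1^2\big((1-\epsilon)^2+36\epsilon^{4/3}\big).
\]
Hence eventually $A(F)\le r_1(1-\epsilon/2)$. Put $\epsilon_+=\|g_+-x_1\|_1$. Applying this bound to $g_+$ and to its two restrictions on $x_2$ yields
\[
A(g_+)\le r_1,\qquad W_2(g_+)\le r_1(1-\epsilon_+/2).
\]
The restrictions of $g_+$ on $x_1$ have means of absolute value at least $1/2$. By \eqref{eq:basic}, $W_1(g_+)\le R^2\|g_+-x_1\|_2^2=2R^2\epsilon_+$. Since $R^2=o(r_1)$, we get $W_1(g_+)+W_2(g_+)\le r_1$. In the same way $A(g_-)\le r_2$ and $W_1(g_-)+W_2(g_-)\le r_2$.

Let $\bar r=(r_1+r_2)/2$. Adding \eqref{eq:ir} for $i=1,2$ and using convexity gives $\lambda P(\bar r)\le\bar r/2$. So the gain is at most $\bar r\le\rmux$, a contradiction.\done
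\end{proof}

\subsection{A Center Whose Bit Is Irrelevant}

We need two lemmas that compare a function with a weighted majority. Their proofs are in Appendix B. From now on $c$ and $C$ denote positive absolute constants, and $\Phi$ is the standard normal distribution function. For a unit vector $w\in\mathbb R^N$ define
\begin{gather*}
\ell=\sum_iw_ix_i,\qquad\chi=\operatorname{sgn}\ell\quad(\operatorname{sgn}0=0),\qquad\beta=\sum_i|w_i|^3,\\
\delta(f)=\E\big[\min(|\ell|,1)\,|f-\chi|\big],\qquad\Psi_\rho(t)=2\Phi\big(\rho t/\sqrt{1-\rho^2}\big)-1 .
\end{gather*}

\begin{lemma}\label{lem:half}
For $0<\rho\le1/2$ and $f:\{\pm1\}^N\to[-1,1]$,
\[
\|T_\rho\chi-\Psi_\rho(\ell)\|_2\le C\rho\beta,\qquad\|T_{1/2}(f-\chi)\|_2^2\le C(\delta(f)+\beta).
\]
\end{lemma}

\begin{lemma}\label{lem:stab}
There is an absolute $\rho_0>0$ with the following property. If $f,g:\{\pm1\}^N\to[-1,1]$, the degree-one part of $g$ is a nonnegative multiple of $\ell$, and $0<\rho\le\rho_0$, then
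\[
\sum_{S\ne\emptyset}\rho^{|S|}\hat f(S)\hat g(S)\le\frac2\pi\arcsin\rho+C\rho\beta-c\rho\big(\delta(f)+\delta(g)\big).
\]
\end{lemma}

\paragraph*{\underline{Intuition}:}\mbox{}\\
By Lemma \ref{lem:stab}, an agent of weight $w_i$ can raise predictability above the majority value by at most $C\rho|w_i|^3$. Knowing her own bit lowers the exposure she accepts by about $\min(|w_i|,\rho)$. This costs the center about $w_i^2\min(|w_i|,\rho)$, which is the larger effect when $w_i$ and $\rho$ are small. Higher-degree terms can raise her exposure, and the negative term in the lemma pays for that.

\begin{proof}[of Theorem \ref{thm:main}(c)]
Suppose that $A(g)\ge\frac2\pi\arcsin\rmaj$ along a sequence with $\lambda\to\infty$ and feasible $r$. Both branches equal $g$.

\emph{Step 1: all weights are small.} By Lemma \ref{lem:value}(i), $b\ge4/\pi^2$. By (iv) and \eqref{eq:z}, $\eta=0$, so (ii) gives $b\le4k/\pi^2$. Hence $k=1$, $h=0$ and $b=4/\pi^2$. Writing $B=B(g)$, we obtain
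\[
\|a\|_2^2\to2/\pi,\qquad\max_i|a_i|\to0,\qquad\lambda B\to4/\pi^2 .
\]
Let $w=a/\|a\|_2$, and define $\rho$ by $\lambda P(\rho)=B$. Then $\lambda\rho\to2/\pi$, and eventually $R\le2\rho$. From $B\ge A(g)\ge\lambda P(\rmaj)$ we get $\rho\ge\rmaj$. The definition of $\rmaj$ then gives
\begin{equation}\label{eq:goal}
B\ge\tfrac2\pi\arcsin\rho .
\end{equation}
We will contradict this inequality.

\emph{Step 2: an agent's own bit lowers her exposure.} Let $X_+$ and $X_-$ be the positive and negative parts of $X=T_r(g-\mu)$. Each has mean $B/2$ and second moment at most $R^2$. By the Paley--Zygmund inequality, each exceeds $B/4$ with probability at least $B^2/(16R^2)\ge c$. So for $t\ge0$,
\[
\E|X\pm t|-t=B-2\E\min(X_\mp,t)\le B-c\min(t,\rho).
\]
Put $\nu_i=\min(|w_i|,\rho)$. One of $|\mu\pm a_i|$ is at least $|a_i|$, so \eqref{eq:own} and \eqref{eq:ir} give
\[
\lambda P(r_i)\le\lambda P(\rho)+d_i-c\nu_i .
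\]
A subgradient of $\lambda P$ at $\rho$ lies between $\lambda P(\rho)/\rho\ge c$ and $\lambda P(2\rho)/\rho\le C$. Hence there is an absolute $C_1$ such that, for every sufficiently small constant $\gamma\in(0,1)$,
\[
r_i\le r_i':=\rho+\epsilon_i,\qquad\text{where }\epsilon_i=C_1d_i-\gamma\nu_i .
\]
We fix $\gamma$ at the end, and no constant below depends on it. Since $d_i\le R$, we have $0\le r_i'\le C\rho$. Extra noise contracts $L^1$, so with $f=\operatorname{sgn}T_{r'}(g-\mu)$,
\begin{equation}\label{eq:B}
B\le\|T_{r'}(g-\mu)\|_1=\sum_{S\ne\emptyset}(r')^S\hat f(S)\hat g(S).
\end{equation}

\emph{Step 3: estimates for each agent.} Put $\delta=\delta(f)+\delta(g)$. For $F\in\{f,g\}$ write $T_{1/2}F=\Psi_{1/2}(\ell)+D_F$. By Lemma \ref{lem:half}, $\|D_F\|_2^2\le C(\delta+\beta)$. Let
\[
e_i=\|\partial_iT_{1/2}D_f\|_2+\|\partial_iT_{1/2}D_g\|_2,\qquad n_i=|w_i|+e_i .
\]
Since $|S|4^{-|S|}\le1$, we have $\sum_ie_i^2\le C(\delta+\beta)$. Next,
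\[
\partial_i\Psi_{1/2}(\ell)=\frac{w_i}2\int_{-1}^1\Psi_{1/2}'(\ell-w_ix_i+tw_i)\,dt .
\]
The integral is positive and at most $C$. Its mean is at least $c$, because $|\ell-w_ix_i|\le2$ with probability at least $3/4$. Apply $\partial_iT_{1/2}$ to the decomposition of $T_{1/2}F$. Taking norms, and then means, gives
\begin{equation}\label{eq:coord}
\begin{gathered}
\sum_{S\ni i}16^{-|S|}\hat F(S)^2\le Cn_i^2,\\
\hat f(i)w_i\ge cw_i^2-4e_i|w_i|\ge \tfrac c2w_i^2-Ce_i^2 .
\end{gathered}
\end{equation}
In particular $|\hat f(i)|\le Cn_i$ and $d_i\le C\rho n_i$.

\emph{Step 4: comparison with equal exposures.} Let $\Lambda=\sum_i\nu_iw_i^2>0$. We bound the excess of the sum in \eqref{eq:B} over the same sum with $\rho^{|S|}$ in place of $(r')^S$. By \eqref{eq:coord}, the excess in degree one is
\begin{align*}
\sum_i\epsilon_i\hat f(i)a_i&\le C\rho\sum_in_i^2|w_i|-c\gamma\Lambda+C\gamma\rho\sum_ie_i^2\\
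&\le C\rho\beta-c\gamma\Lambda+(C\gamma+o(1))\rho\delta .
\end{align*}
For $|S|\ge2$ we have $|(r')^S-\rho^{|S|}|\le(C\rho)^{|S|-1}\sum_{i\in S}|\epsilon_i|$. By Cauchy--Schwarz and \eqref{eq:coord}, these degrees contribute at most
\[
C\rho\sum_i|\epsilon_i|n_i^2\le C\rho\sum_i\big((\nu_i+\rho n_i)w_i^2+\rho e_i^2\big)\le C\rho\Lambda+C\rho^2(\delta+\beta).
\]
Here we used $|\epsilon_i|\le\nu_i+C\rho n_i$, $|\epsilon_i|\le C\rho$ and $e_iw_i^2\le e_i^2+|w_i|^3$. Together with Lemma \ref{lem:stab}, this gives
\[
B\le\frac2\pi\arcsin\rho+C\rho\beta-(c\gamma-o(1))\Lambda-(c-C\gamma-o(1))\rho\delta .
\]
Fix $\gamma$ with $C\gamma<c$. Since $\rho|w_i|=\nu_i\max(|w_i|,\rho)$, we have $\rho\beta=o(\Lambda)$. So eventually $B<\frac2\pi\arcsin\rho$, contradicting \eqref{eq:goal}.

\emph{Step 5: majority approaches the bound.} As $\lambda\to\infty$, the secant slope of $\lambda P$ on $[\rmaj/2,\rmaj]$ tends to $3/\pi$, while the derivative of $\frac2\pi\arcsin$ there tends to $2/\pi$. Fix a large $\lambda$. By convexity, $\lambda P(\theta)<\frac2\pi\arcsin\theta$ for all $\theta\in[\rmaj/2,\rmaj)$. Let $g$ be majority and let all $r_i=\theta$. Then $A(g)\ge\E[gT_\theta g]$, which tends to $\frac2\pi\arcsin\theta$ as $N\to\infty$ \cite{OD}. Also $W_i(g)\ge A(g)-a_i$ and $a_i\to0$. So $r$ is feasible for large $N$. Now let $\theta\uparrow\rmaj$.\done
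\end{proof}

\section{Beyond Differential Privacy -- Mutual Information}\label{sec:mi}

Now let $price(s_i)=2\lambda I(x_i;m_i)$, in nats. The reduction to randomized response fails, because an add-on that reveals a lot on rare occasions is cheap. The leading constant in Theorem \ref{thm:main}(c) nevertheless survives for balanced functions.

\begin{theorem}\label{thm:mi}
For the mutual-information price, the supremum of $\Gain_\lambda(g)$ over all $N$ and all $g$ with $\E g=0$ that do not depend on $x_0$ is $(4/\pi^2+o(1))/\lambda$ as $\lambda\to\infty$. Majority over a large population achieves this asymptotic value.
\end{theorem}

\begin{proof}
Randomized response costs $\lambda P(r)$ with $P(r)=(1+r)\ln(1+r)+(1-r)\ln(1-r)$. So Step 5 above and the protocol of Lemma \ref{lem:feas} give the lower bound.

For the upper bound, take equilibria with $\lambda\to\infty$ in which $\lambda$ times the gain is bounded away from zero. The variables $u_i=\E[x_i\mid s_i,m_i]$ are independent and centered. Put $r_i^2=\E u_i^2$, and define $\kappa_i\in[0,1]$ by $\E u_i^4=\kappa_i^2r_i^2$. Replace $T_rf$ by the multilinear extension $f(u)$ in the definitions of Section 3. Then \eqref{eq:basic} and \eqref{eq:own} still hold. Since $P(r)\ge r^2+r^4/6$, comparison with silence gives
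\[
\lambda r_i^2(1+\kappa_i^2/6)\le W_i(g).
\]
Hence $R\le1/\lambda$, and by \eqref{eq:basic} heavy agents have $r_i=o(1/\lambda)$. Let $L=\sum_Ka_iu_i$. By \eqref{eq:rest}, $\|g(u)-L\|_2=o(1/\lambda)$. Put $M=\E|L|$ and $v^2=\E L^2$. Both $M$ and $v$ have order $1/\lambda$, and the gain is $M+o(1/\lambda)$.

Let $i\in K$ and $t_i=M|a_i|/v^2$. Then $d_i=o(1/\lambda)$. By \eqref{eq:own}, and by \eqref{eq:basic} applied to the two restrictions,
\[
W_i(g)\le\E(|L|-|a_i|)_++o(M),\qquad 2|a_i|W_i(g)\le\sigma(g)^2+d_i^2=(1+o(1))v^2 .
\]
We have $\E(|L|-|a_i|)_+\le v^2/(4|a_i|)=M/(4t_i)$. For $t_i\le1/2$, convexity in $|a_i|$ also gives the bound $M(1-t_i)$. The second displayed inequality says that $W_i(g)\le(1+o(1))M/(2t_i)$. Now $1+\frac\pi2\kappa t$ is at most $4t$ when $t\ge1/2$, and at most $2t$ when $t\ge3$. For $t\le1/2$,
\[
\frac{1+\kappa^2/6}{1-t}\ge1+t+t^2+\frac{\kappa^2}6\ge1+\Big(1+\frac2{\sqrt6}\Big)\kappa t\ge1+\frac\pi2\kappa t .
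\]
Treating the ranges $[0,\frac12]$, $[\frac12,3]$ and $[3,\infty)$ separately, we get
\begin{equation}\label{eq:mi}
\lambda r_i^2\big(1+\tfrac\pi2\kappa_it_i\big)\le(1+o(1))M\qquad(i\in K).
\end{equation}

We next use Stein's method. The odd function $\psi$ given for $t\ge0$ by $\psi(t)=\sqrt{2/\pi}\int_0^\infty e^{-t\xi-\xi^2/2}d\xi-1$ solves $\psi'(t)-t\psi(t)=|t|-\sqrt{2/\pi}$, and $\psi'$ is $1$-Lipschitz. Let $Y=\sum Y_i$ be a sum of independent centered variables with $\E Y^2=1$. Its zero-bias transform $Y^*$ satisfies $\E[Y\psi(Y)]=\E\psi'(Y^*)$, and its Wasserstein distance from $Y$ is at most $\frac12\sum\E|Y_i|^3$ \cite{Gol}. Taking $Y=L/v$ and using $\E|u_i|^3\le\kappa_ir_i^2$,
\[
M-\sqrt{2/\pi}\,v\le\frac1{2v^2}\sum_K|a_i|^3\kappa_ir_i^2 .
\]
Multiply \eqref{eq:mi} by $a_i^2$ and sum over $K$. By \eqref{eq:Q} in Appendix A, $\sum_Ka_i^2\le2/\pi+o(1)$. Therefore
\[
\Big(\frac2\pi+o(1)\Big)\frac M\lambda\ge v^2+\pi M\big(M-\sqrt{2/\pi}\,v\big)=\frac\pi2M^2+\frac\pi2\big(M-\sqrt{2/\pi}\,v\big)^2 .
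\]
So $\lambda M\le4/\pi^2+o(1)$.\done
\end{proof}

\section{Future Work}

\begin{itemize}
\item We do not know the smallest valid $\lambda_0$, or the optimal functions below it. When the center's bit is irrelevant, does the optimum pass directly from a two-agent XOR to majority?
\item For the mutual-information price we obtained only the leading term, for balanced functions that ignore the center's bit. An exact analogue of Theorem \ref{thm:main} remains open.
\item A center with several bits can select among more than two branches. It would be interesting to know how the optimum for a helpless center changes with the amount of her data.
\end{itemize}

\appendix

\section{The Value of the Other Agents' Reports}

We use two forms of the central limit theorem. Let $Y=\sum Y_i$ be a sum of independent centered variables with $\E Y^2=v^2$, and let $Z$ be standard normal. The distribution functions of $Y$ and $vZ$ differ by at most $Cv^{-3}\sum\E|Y_i|^3$ (Berry--Esseen). Their expectations of a $1$-Lipschitz function differ by at most $v^{-2}\sum\E|Y_i|^3$ \cite{Gol}.

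\begin{proof}[of Lemma \ref{lem:value}]
Let $L=\sum_{j\in K}\alpha_jx_j$, and let $U$ be independent of $L$. We first show that
\begin{equation}\label{eq:G}
\E|U+L|\le\Big(\E U^2+\frac2\pi\sum_K\alpha_j^2\Big)^{1/2}+\max_K|\alpha_j| .
\end{equation}
Replacing $L$ by $tZ$, where $t=\|\alpha\|_2>0$, costs at most the last term. For a constant $u$ and $\xi=u/t$,
\[
\E|u+tZ|=u(2\Phi(\xi)-1)+\sqrt{2/\pi}\,t\,e^{-\xi^2/2}\le(u^2+2t^2/\pi)^{1/2}.
\]
This is Cauchy--Schwarz together with $(2\Phi(\xi)-1)^2\le1-e^{-\xi^2}$, which compares the Gaussian measures of a square and its circumscribed disc. Averaging over $U$ gives \eqref{eq:G}.

Let $F$ take values in $[-1,1]$ and satisfy $\max_K|\hat F(j)|=o(1)$. Take $U=\sum_{j\notin K}\hat F(j)x_j$ and $\alpha_j=\frac\pi2\hat F(j)$. By \eqref{eq:G}, the number $Q=\E[F(U+L)]$ satisfies $Q\le\sqrt Q+o(1)$. That is,
\begin{equation}\label{eq:Q}
Q=\sum_{j\notin K}\hat F(j)^2+\frac\pi2\sum_K\hat F(j)^2\le1+o(1).
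\end{equation}
The part of $T_rF$ of degree at least two has norm at most $R^2$. So \eqref{eq:G} also gives
\begin{equation}\label{eq:BF}
\lambda B(F)\le\Big(\sum_{j\notin K}\hat F(j)^2z_j^2+\frac2\pi\sum_K\hat F(j)^2z_j^2\Big)^{1/2}+o(1).
\end{equation}
With $F=f$, these two bounds and \eqref{eq:rest} prove (i).

Now take $F=f^{i\to\pm}$. Its degree-one coefficients are $a_j\pm\hat f(\{i,j\})$ for $j\ne i$, and they are at most $2\lambda^{-1/4}$ in absolute value on $K$. Averaging \eqref{eq:BF} over the two signs gives, for every $i$,
\[
\lambda W_i(f)\le\big(b^2+J_i(f)\bar z^2\big)^{1/2}+o(1).
\]
A regular agent has $J_i=o(1)$ in both branches, so $z_i^2\le\bar b+o(1)$ by \eqref{eq:z}. Substituting this in the definition of $b$ proves (ii). If $i\notin H$ then $a_i=o(1)$, and averaging \eqref{eq:Q} over the two signs gives $J_i(f)\le1-h-k+o(1)$. This proves (iii).

Finally, if $\lim\lambda A(f)>0$ then $|\mu|=O(1/\lambda)$ by \eqref{eq:basic}. For heavy $i$, both restrictions then have means of absolute value at least $\lambda^{-1/2}/2$. By \eqref{eq:basic}, $W_i(f)\le R^2\lambda^{1/2}=o(1/\lambda)$. This proves (iv).\done
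\end{proof}

\section{Comparison with a Weighted Majority}

\begin{proof}[of Lemma \ref{lem:half}]
Let $y$ be a $\theta$-correlated copy of $x$, with $\theta\le1/2$. Given $x$, the sum $\ell(y)$ has mean $\theta\ell(x)$ and variance $1-\theta^2$. By Berry--Esseen, its distribution function is within $C\beta$ of the corresponding normal one. Taking $\theta=1/2$ proves the first bound for $\rho=1/2$.

For $t\ge\ln2$ put $\psi_t=\Psi_{e^{-t}}$. It solves $\partial_t\psi_t(\xi)=\psi_t''(\xi)-\xi\psi_t'(\xi)$, and $\|\psi_t'''\|_\infty\le Ce^{-3t}$. The generator of $T_{e^{-t}}$ is $\mathcal LF(x)=\frac12\sum_i(F(x^{\oplus i})-F(x))$, where $x^{\oplus i}$ has bit $i$ flipped. By Taylor's formula,
\[
\mathcal L[\psi_t(\ell)]=\psi_t''(\ell)-\ell\psi_t'(\ell)+\zeta_t,\qquad\|\zeta_t\|_\infty\le C\beta e^{-3t}.
\]
Thus $D_t=T_{e^{-t}}\chi-\psi_t(\ell)$ satisfies $\partial_tD_t=\mathcal LD_t+\zeta_t$. Both $D_t$ and $\zeta_t$ are odd in $x$, and $T_\theta$ has $L^2$ norm at most $\theta$ on odd functions. Variation of constants gives
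\[
\|D_t\|_2\le2e^{-t}\|D_{\ln2}\|_2+\int_{\ln2}^te^{\tau-t}\|\zeta_\tau\|_2\,d\tau\le C\beta e^{-t}.
\]

For the second bound, let $\theta=1/4$ and $D=|f-\chi|\le2$. The pair $(x,y)$ is exchangeable, so
\[
\|T_{1/2}(f-\chi)\|_2^2\le\E[D(x)D(y)]\le4\,\E\big[D(x)\,\mathbf 1\{|\ell(y)|\le|\ell(x)|\}\big].
\]
By the normal approximation above, this event has probability at most $C(\min(|\ell(x)|,1)+\beta)$ given $x$.\done
\end{proof}

\begin{proof}[of Lemma \ref{lem:stab}]
Put $\delta=\delta(f)+\delta(g)\le4$. For $F\in\{f,g\}$ put $\Delta_F=\E[\ell(\chi-F)]=\E[|\ell||F-\chi|]$. H\"older's inequality and $\E\ell^4\le3$ give $\delta(F)\le\Delta_F\le C\delta(F)^{3/4}$. Since $\E\chi=0$, the sum in the lemma equals
\begin{equation}\label{eq:split}
\E\big[(f+g-\chi)T_\rho\chi\big]+\sum_{S\ne\emptyset}\rho^{|S|}\widehat{(f-\chi)}(S)\,\widehat{(g-\chi)}(S).
\end{equation}
By Lemma \ref{lem:half}, the first term is at most
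\[
\E|\Psi_\rho(\ell)|-\E\big[|\Psi_\rho(\ell)|(|f-\chi|+|g-\chi|)\big]+C\rho\beta .
\]
The function $\Psi_\rho$ is $C\rho$-Lipschitz and satisfies $|\Psi_\rho(t)|\ge c\rho\min(|t|,1)$. Sheppard's formula \cite{OD} gives $\E|\Psi_\rho(Z)|=\frac2\pi\arcsin\rho$. So the first term is at most $\frac2\pi\arcsin\rho+C\rho\beta-c\rho\delta$.

In the second term of \eqref{eq:split}, degrees two and higher contribute at most $C\rho^2(\delta+\beta)$ when $\rho\le1/4$, by Cauchy--Schwarz and Lemma \ref{lem:half}. Divide the first bound of that lemma by $\rho$ and let $\rho\to0$. This shows that the degree-one part of $\chi$ is within $C\beta$ of $\sqrt{2/\pi}\,\ell$ in $L^2$. The degree-one part of $g-\chi$ is therefore within $C\beta$ of its projection $-\Delta_g\ell$ on $\ell$. So degree one contributes at most $\rho\Delta_f\Delta_g+C\rho\beta\le C\rho(\delta^{3/2}+\beta)$. This proves the lemma for small $\rho$ and $\delta\le\delta_0$, where $\delta_0\in(0,1)$ is an absolute constant.

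Suppose $\delta>\delta_0$, and put $M=\E|\ell|$. Then $M\ge1/\sqrt3$ and $M^2\le\frac2\pi+C\beta$. One of $\Delta_f,\Delta_g$ is at least $\delta_0/2$, and $M-\Delta_g=\E[g\ell]\ge0$. The sum in the lemma is thus at most
\[
\rho(M-\Delta_f)(M-\Delta_g)+\rho^2\le\rho M(M-\delta_0/2)+\rho^2\le\frac2\pi\rho+C\rho\beta-\frac{\delta_0\rho}8
\]
for small $\rho$. Since $\delta\le4$ and $\rho\le\arcsin\rho$, the lemma follows.\done
\end{proof}

\end{document}
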